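Claude

*Autonomous unpublished manuscript*

UDC 519.85+517.51

MATHEMATICS

# ON THE BAIRE CLASS OF ITERATED SUPPORT FUNCTIONS

This note determines how many passages to the limit are unavoidable in the construction by which Kaplan and Rubinshtein ⁽¹⁾ extended the Kuhn–Tucker theorem to nondifferentiable functions. For concave functions of $m\ge3$ variables, the highest Baire class of their support function $g_{x^0\dots x^r}(x)$, as a function of all its points, is exactly $\min(r+1,m-1)$. The property that their reduction of a convex program takes at least $k$ steps has class at most $k+1$, and this bound is attained when $m>k(k+1)/2$. We also obtain exact bounds for deterministic methods that use values and supergradients.

Let $g$ be concave on an open convex set $G\subset R^m$. Its **support function** at $x^0$ is $g_{x^0}(x)=g(x^0)+g'(x^0;x-x^0)$. The **limiting cone** $X_{x^0}$ of a convex set $X$ is the closure of the cone with vertex $x^0\in X$ generated by $X$. Repeating these operations at $x^1,\dots,x^r$ gives $g_{x^0\dots x^r}$ and $X_{x^0\dots x^r}$.

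**Problem I.** Maximize a function $f$, concave on $G$, over a convex set $\Omega\subset G$.

**Problem I$_r$** (the $r$-th reduced problem). Maximize $f_{x^0\dots x^r}$ over $\Omega_{x^0\dots x^r}$. Here $x^0$ is optimal in problem I, and $x^{k+1}$ is a relative interior point of the optimal set of problem I$_k$.

The least $r$ for which the optimal set of I$_r$ is an affine manifold will be called the **length of the reduction** and denoted by $\rho(f,x^0)$. In ⁽¹⁾ the Lagrange multipliers are obtained from this last problem.

The definition of $g_{x^0\dots x^r}$ contains $r+1$ successive limits, and it is natural to ask whether they can be merged. For one function and one chain of points, a diagonal argument merges them. For limiting cones they can be merged for all chains at once, as is shown at the end of the note. For support functions, and for the length of the reduction, the answer is negative.

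The functions $g_{x^0\dots x^r}$ reappear as Nesterov's lexicographic derivatives ⁽²⁾, and the cones as the lexicographic tangents of Roshchina and Tunçel ⁽³⁾. The dual form of the reduction is facial reduction ⁽⁴⁾, and its length is a singularity degree ⁽⁵,⁶⁾. The exact classes of these objects do not seem to have been considered. The nearest results known to us concern the Borel type of the set of exposed points, which corresponds to a single step ⁽⁷,⁸⁾. There, high classes have been obtained for convex sets that are not closed ⁽⁹⁾. Measuring a computational problem by the number of successive limits it needs is the idea of the solvability complexity index ⁽¹⁰⁾.

We fix some terminology. All spaces are separable and metrizable. By $\Sigma_1,\Sigma_2,\Sigma_3,\dots$ we denote the families of open sets, $F_\sigma$ sets, $G_{\delta\sigma}$ sets, and so on, and by $\Pi_n$ the complements of the sets in $\Sigma_n$. A map **has class $n$** if preimages of open sets lie in $\Sigma_{n+1}$. We use the following standard facts (⁽¹¹⁾, §§22, 24).

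- A real function has class $n$ if and only if it is an $n$-fold iterated pointwise limit of continuous functions.
- A map of class $n$ pulls $\Sigma_j$ back into $\Sigma_{n+j}$, so classes add under composition.
- A map has class $n$ if it has class $n$ on each of countably many $\Sigma_{n+1}$ sets covering the space.
- The segment and the Cantor set contain sets from $\Sigma_n\setminus\Pi_n$. The indicator of such a set does not have class $n-1$.

We write $\varphi\in L_n$ if $\{\varphi>a\}\in\Sigma_n$ for every real $a$. Thus $L_1$ consists of the lower semicontinuous functions. Functions in $L_n$ have class $n$, and adding a continuous function preserves $L_n$.

A map $\omega\mapsto K(\omega)\subset R^n$ with nonempty compact values is **semicontinuous** if, whenever $\omega_l\to\omega$ and $z^l\in K(\omega_l)$, the sequence $z^l$ is bounded and its limit points lie in $K(\omega)$. The **lexicographic minimum** $\operatorname{lex}K$ is found by minimizing $z_1$ on $K$, then $z_2$ among the minimizers, and so on. It does not change on passing to the convex hull. For $Z\subset T\times R^n$, the section over $t$ is denoted by $Z(t)$.

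The superdifferential $\partial g(x)$ is semicontinuous in $(g,x)$, where concave functions carry the topology of locally uniform convergence (⁽¹²⁾, Theorem 24.5). For the minimum of a compact family of affine functions, it is the convex hull of the gradients of the active ones. Put $v^k=x^k-x^0$ and $D_0=\partial g(x^0)$, and let $D_k$ be the set of minimizers of $p\cdot v^k$ on $D_{k-1}$. Induction gives the known formula (cf. ⁽²⁾)
$$g_{x^0\dots x^r}(x)=g(x^0)+\min_{p\in D_r}p\cdot(x-x^0).\tag{1}$$
Hence $g_{x^0\dots x^r}(x^{r+1})-g(x^0)$ is the last coordinate of the lexicographic minimum of
$$\{(p\cdot v^1,\dots,p\cdot v^{r+1}):p\in\partial g(x^0)\}.\tag{2}$$

**Lemma 1.** *Let $K$ be semicontinuous with convex values. Then the sets $\{\dim K\ge j\}$ are $F_\sigma$, and $\{0\in\operatorname{ri}K\}$ is a finite Boolean combination of $F_\sigma$ sets. The space is covered by countably many $G_\delta$ sets on each of which the subspace parallel to $\operatorname{aff}K$ varies continuously.*

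**Proof.** The set $W_{jl}$ on which $K$ contains a $j$-dimensional ball of radius $1/l$ is closed. This remains true if the ball must be centered at $0$. Moreover, $0\in\operatorname{ri}K$ means that, for some $j$, there is such a centered ball and $\dim K\le j$. This gives the first two assertions.

The $G_\delta$ sets $W_{jl}\cap\{\dim K\le j\}$ cover the space. If $\omega_i\to\omega$ within one of them, every limit of the corresponding balls is a $j$-dimensional ball in $K(\omega)$, and so spans $\operatorname{aff}K(\omega)$. This gives the continuity.

**Lemma 2.** *Let $K$ be semicontinuous and $c=\operatorname{lex}K$. Then $c_k\in L_k$ for every $k$. If the values of $K$ are convex and of dimension at most $q$, then $c$ has class $\max(q,2)$.*

**Proof.** The first assertion is Filippov's measurability argument ⁽¹³⁾ with the classes counted. The set $\{c_k\le a\}$ is the preimage of the closed set
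$$\{(\omega,y):\text{some }z\in K(\omega)\text{ has }(z_1,\dots,z_{k-1})=y,\ z_k\le a\}$$
under the map $\omega\mapsto(\omega,c_1,\dots,c_{k-1})$. By induction this map has class $k-1$, so the preimage lies in $\Pi_k$.

For the second assertion, let $d_i$ be the dimension of the projection of $K$ onto the first $i$ coordinates, with $d_0=0$, and put $I=\{i:d_i>d_{i-1}\}$. Then $|I|\le q$. By Lemma 1, the space splits into finitely many $\Sigma_3$ sets on which $I$ is constant. Consider one of them.

Two distinct points of $K(\omega)$ first differ at an index in $I$. Therefore $c_I=(c_i)_{i\in I}$ is the lexicographic minimum of the projection of $K$ onto these coordinates, and has class $q$. Also $c(\omega)$ is the only point of $K(\omega)$ with projection $c_I(\omega)$. By semicontinuity, $c$ is then a continuous function of $(\omega,c_I)$, so it has class $q$ on the set considered. Gluing the pieces gives class $\max(q,2)$.

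**Lemma 3.** *Let $T$ be compact and let $\varphi\in L_n$ be bounded on $T$. There is a compact set $Z\subset T\times R^n$ with nonempty sections such that the last coordinate of $\operatorname{lex}Z(t)$ equals $\varphi(t)$ for all $t$.*

**Proof.** We define bounded functions $c_k\in L_k$ by descending induction, starting from $c_n=\varphi$. Let $k\ge2$. Write each set $\{c_k>a\}$, with $a$ rational, as a countable union of $\Pi_{k-1}$ sets, and list all these sets as $A_1,A_2,\dots$. Following Szpilrajn's coding of a sequence of sets ⁽¹⁴⁾, put
$$c_{k-1}(t)=\sum_{i:\ t\notin A_i}3^{-i}.$$
Each set $\{c_{k-1}>a\}$ is a countable union of finite intersections of complements of the $A_i$. Hence $c_{k-1}\in L_{k-1}$.

If two such sums first differ in the $i$-th term, they differ by at least $3^{-i}/2$. So if $c_{k-1}(t_l)\to c_{k-1}(t)$ and $t\in A_i$, then $t_l\in A_i$ for large $l$. Consequently
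$$c_{k-1}(t_l)\to c_{k-1}(t)\quad\text{implies}\quad\liminf c_k(t_l)\ge c_k(t).\tag{3}$$

Let $Z$ be the closure of the graph of $c=(c_1,\dots,c_n)$, and let $z\in Z(t)$. Since $c_1$ is lower semicontinuous, $z_1\ge c_1(t)$. By (3), the equality $z_{k-1}=c_{k-1}(t)$ implies $z_k\ge c_k(t)$. Thus $\operatorname{lex}Z(t)=c(t)$.

For a convex set $N\ni0$, put $N^*=\{v:p\cdot v\ge0\text{ for all }p\in N\}$. The subspace $E(N)=(N^*)^\perp$ is the largest subspace in the closure of the cone generated by $N$. Define
$$N_0=N,\qquad N_{k+1}=N_k\cap E(N_k),\qquad \rho(N)=\min\{k:N_{k+1}=N_k\}.$$
By separation, $N_{k+1}=N_k$ holds exactly when $0\in\operatorname{ri}N_k$, that is, exactly when $N_k^*$ is a subspace. Otherwise the dimension drops. The number $\rho(N)$ depends only on the cone generated by $N$.

**Lemma 4.** *Let $x^0$ be optimal in problem I, and put $N=\partial f(x^0)+(\Omega-x^0)^*$. Then the optimal set of problem I$_k$ is $x^0+N_k^*$. In particular, $\rho(f,x^0)=\rho(N)$.*

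**Proof.** Optimality means that $0\in N$ (⁽¹²⁾, Theorem 27.4). Let $D_k$ be the sets in (1) for the function $f$, and let $C_k=(\Omega_{x^0\dots x^k}-x^0)^*$. Suppose that $N_k=D_k+C_k$, as is the case for $k=0$.

Since $0\in N_k$, the optimal value of I$_k$ is $f(x^0)$. A point $x^0+v$ is optimal exactly when $v$ is nonnegative on both $C_k$ and $D_k$, that is, when $v\in N_k^*$.

For $v=v^{k+1}$ we have $D_{k+1}=D_k\cap v^\perp$ and $C_{k+1}=C_k\cap v^\perp$. The sum of these sets is $N_k\cap v^\perp$. Since $v\in\operatorname{ri}N_k^*$, this intersection is $N_{k+1}$.

**Lemma 5.** *Let $T$ be compact, $k\ge1$, and let $A\subset T$ belong to $\Sigma_{k+1}$. There is a compact set $Y\subset T\times R^{k(k+1)/2}$, containing $T\times\{0\}$, such that $\rho(\operatorname{conv}Y(t))$ equals $k$ for $t\in A$ and $k-1$ for $t\notin A$.*

**Proof.** Write $A=\bigcup_{l\ge1}A_l$ with $A_l\in\Pi_k$. The function $\varphi(t)=-1+\sum_{l:\,t\notin A_l}2^{-l}$ belongs to $L_k$ and is negative exactly on $A$. Take $Z\subset T\times R^k$ from Lemma 3 and put $c(t)=\operatorname{lex}Z(t)$. Then $t\in A$ if and only if $c_k(t)<0$. We shall arrange that, for $i<k$, step $i$ of the reduction finds $c_i(t)$ as a root of a polynomial, and each later step raises the multiplicity of this root.

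Let $P$ be the space of tuples $p=(p_1,\dots,p_k)$ of real polynomials in one variable with $\deg p_i\le k-i$. Its dimension is $k(k+1)/2$. For $z\in R^k$, the expansions
$$p_i(z_i-u)=\sum_{j=i}^k a_{ij}(p,z)\,u^{j-i}$$
define linear coordinates on $P$. They form an upper triangular matrix, whose $i$-th row depends only on $p_i$ and $z_i$. Let $V_j(z)$ be the subspace on which the first $j$ columns vanish. For $1\le j\le k$ put
$$O_j(z)=\{p\in V_{j-1}(z):a_{ij}>0\text{ for all }i\le j\},$$
$$Q_j(z)=\{p\in V_{j-1}(z):a_{ij}\ge0\text{ for all }i<j,\ a_{jj}>0\}.$$

Let $S$ be the set of pairs $(t,p)$ for which there are $j\in\{1,\dots,k\}$, a rational $\delta>0$ and a vector $z$ with the following properties:

(a) $z\in Z(t)$ and $p\in V_{j-1}(z)$;

(b) $\sum_{l=j}^k a_{il}(p,z)u^{l-j}>0$ for all $i\le j$ and $0\le u\le\delta$;

(c) for no $i\le j$ is there $w\in Z(t)$ with $w_1=z_1,\dots,w_{i-1}=z_{i-1}$ and $w_i\le z_i-\delta$;

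(d) if $j=k$, then $z_k<0$.

For fixed $j$ and $\delta$, condition (a) is closed in $(t,z,p)$ and the other three are open. Hence $S$ is a countable union of compact sets.

Fix $t$ and write $c=c(t)$. Put $\kappa=k$ if $t\in A$, and $\kappa=k-1$ otherwise. We claim that
$$\bigcup_{j\le\kappa}O_j(c)\subset S(t)\subset\bigcup_{j\le\kappa}Q_j(c).\tag{4}$$
For the first inclusion, take $z=c$ and a small $\delta$. For the second, let $j,\delta,z$ satisfy (a)–(d). If $z_i=c_i$ for all $i\le j$, then $p\in O_j(c)$, and $j\le\kappa$ by (d).

Otherwise let $i\le j$ be the first index with $z_i\ne c_i$. Minimality of $c$ and condition (c) give $0<z_i-c_i<\delta$. By (a) and (b), $a_{ii}(p,c)=p_i(c_i)>0$. The first $i-1$ rows of the matrix are the same at $c$ as at $z$. In these rows the entries before column $j$ vanish, and those in column $j$ are positive. Hence $p\in Q_i(c)$. If $i=k$, then $c_k<z_k<0$, so $t\in A$. Thus $i\le\kappa$, and (4) is proved.

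Write $S=\bigcup S_l$ with $S_l$ compact, and choose $\varepsilon_l>0$ so that $\varepsilon_l|p|\le1/l$ on $S_l$. The set
$$Y=(T\times\{0\})\cup\bigcup_l\{(t,\varepsilon_lp):(t,p)\in S_l\}$$
is compact. Let $H$ be the cone generated by $\operatorname{conv}Y(t)$. Since $Q_j(c)+Q_l(c)\subset Q_j(c)$ for $l\ge j$, the inclusions (4) hold with $H\setminus\{0\}$ in place of $S(t)$.

It follows that, for $j<\kappa$, the closure of $H\cap V_j(c)$ equals the closure of $O_{j+1}(c)$. The largest subspace in this closure is $V_{j+1}(c)$. So the reduction of $H$ passes through the distinct cones $H\cap V_j(c)$, $j=0,\dots,\kappa$, the last of which is $\{0\}$. Therefore $\rho(H)=\kappa$.

**Theorem 1\*.** *Let $T\subset R^d$ be compact. A function $\varphi$ on $T$ admits a representation*
$$\varphi(t)=g_{x^0(t)\dots x^r(t)}(x^{r+1}(t)),$$
*with a concave function $g$ of finitely many variables and continuous maps $x^k(t)$, if and only if $\varphi$ is bounded and belongs to $L_{r+1}$. In that case one can take $g$ on $R^d\times R^{r+1}$, with $x^0=(t,0)$ and $x^k=(t,e^k)$, where the $e^k$ are the coordinate vectors.*

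**Sufficiency.** Apply Lemma 3, with $n=r+1$, to $\varphi(t)+|t|^2$, and put
$$g(\xi,y)=\min_{(\tau,z)\in Z}\bigl(|\tau|^2-2\tau\cdot\xi+z\cdot y\bigr).\tag{5}$$
At a point $(t,0)$ with $t\in T$, the active pairs are exactly those with $\tau=t$. Hence
$$g(t,0)=-|t|^2,\qquad\partial g(t,0)=\{-2t\}\times\operatorname{conv}Z(t).\tag{6}$$
The set (2) is therefore $\operatorname{conv}Z(t)$, and the representation follows.

**Necessity.** The set (2) is semicontinuous in $t$, and hence uniformly bounded on $T$. It remains to apply Lemma 2. The same argument shows that $g_{x^0\dots x^r}(x)$ belongs to $L_{r+1}$ jointly in $g$ and all the points.

In a fixed dimension the growth of the class eventually stops, and one can say exactly where.

**Theorem 2.** *Let $m\ge2$ and $n=\min\{r+1,\max(m-1,2)\}$. For every concave $g$ on an open convex set in $R^m$, the function $(x^0,\dots,x^r,x)\mapsto g_{x^0\dots x^r}(x)$ has class $n$. For some concave $g$ on $R^m$ it does not have class $n-1$.*

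**Proof.** The bound $r+1$ has already been proved. Superdifferentials at different points have disjoint interiors, so $\dim\partial g(x^0)=m$ at only countably many points $x^0$. The chains starting elsewhere form a $G_\delta$ set, on which Lemma 2 applies to (2) with $q=m-1$.

For each exceptional $x^0$, divide the chains into $F_\sigma$ sets according to the first index $i$ with $v^i\ne0$. The single chain with all $v^i=0$ forms a separate piece. On the piece with index $i$, replace $\partial g(x^0)$ in (2) by its face on which $p\cdot v^i$ is least. This face is semicontinuous and has dimension at most $m-1$, and the lexicographic minimum is unchanged. Applying Lemma 2 and gluing the pieces gives class $\max(m-1,2)$.

For $m\ge3$, or for $r=0$, we have $n\le m-1$. Apply Theorem 1, with $n-1$ in place of $r$, to the indicator of a set from $\Sigma_n\setminus\Pi_n$ in $[0,1]$. This gives the required example in $R^{n+1}$. To reach the given $m$ and $r$, add dummy variables and repeat the point $x^0$.

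There remains the case $m=2$, $r\ge1$. Let $\Delta$ be the Cantor set, let $a_1,a_2,\dots$ be the left ends of its gaps, and put $h(\xi)=-\xi^2-\sum_i2^{-i}|\xi-a_i|$. The left derivative $h'_-$ is continuous on $\Delta$, because each $a_i$ is isolated in $\Delta$ from the right. Put
$$g(\xi,y)=\min\Bigl\{h(\xi),\ \min_{\tau\in\Delta}\bigl[h(\tau)+h'_-(\tau)(\xi-\tau)\bigr]-y\Bigr\}.$$
Since $h$ is strictly concave, for $t\in\Delta$ the set $\partial g(t,0)$ is the convex hull of $[h'_+(t),h'_-(t)]\times\{0\}$ and the point $(h'_-(t),-1)$. The second coordinate of its lexicographic minimum is $0$ at the points $a_i$ and $-1$ elsewhere on $\Delta$. This function has no point of continuity on $\Delta$, so by Baire's theorem it does not have class 1.

**Theorem 3.** *Let $k\ge1$. For every convex $\Omega\subset G$, the indicator of the set $\{\rho(f,x^0)\ge k\}$ has class $k+1$ on the space of pairs $(f,x^0)$ in which $x^0$ is optimal for $f$.*

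*Conversely, let $m>k(k+1)/2$, and let $A\subset[0,1]$ be any set in $\Sigma_{k+1}$. There is a concave function $g(\xi,y)$ on $R\times R^{m-1}$ such that, for every $t\in[0,1]$, the point $(t,0)$ maximizes $g(\xi,y)+2t\xi$ over $R^m$, and the reduction has length $k$ for $t\in A$ and $k-1$ for $t\notin A$. In these dimensions, therefore, the class $k+1$ cannot be lowered.*

**Proof.** For the converse, use (5) with the set $Y$ of Lemma 5 in place of $Z$. By (6), the superdifferential of $g+2t\xi$ at $(t,0)$ is $\{0\}\times\operatorname{conv}Y(t)$. It contains $0$, and Lemma 4 gives the stated length.

For the first assertion, write $\omega=(f,x^0)$. Let $N(\omega)$ be the intersection of the set in Lemma 4 with the closed unit ball $B$. This map is semicontinuous, and the intersection does not change $\rho$. Put $E_0=R^m$ and $E_{j+1}=E(N_j)$, so that $N_j=N\cap E_j$. Let $\mathcal M$ be the space of convex compact sets $M$ with $0\in M\subset B$, under the Hausdorff metric.

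The map $(\omega,E)\mapsto N(\omega)\cap E$, where $E$ ranges over subspaces, is semicontinuous. So the maximum of any fixed linear function over its values is upper semicontinuous. Countably many such maxima determine the topology of $\mathcal M$, and hence this map has class 1 as a map into $\mathcal M$.

The map $M\mapsto M^*\cap B$ is semicontinuous on $\mathcal M$. By Lemma 1, $\mathcal M$ is covered by countably many $G_\delta$ sets on which $E(M)$ is continuous.

We now show by induction that the space of pairs is covered by countably many $\Pi_{j+2}$ sets on each of which $E_j$ has class $j$. This is clear for $j=0$. On a piece for the index $j$, the map $N_j$ has class $j+1$. The preimages of the above $G_\delta$ sets under this map belong to $\Pi_{j+3}$ and cover the piece. On each of them $E_{j+1}=E(N_j)$ has class $j+1$, as required.

Finally, $\rho\ge k$ means that $0\notin\operatorname{ri}(N\cap E_{k-1})$. By Lemma 1, on each piece for $j=k-1$ this condition defines a finite Boolean combination of $\Sigma_{k+1}$ sets. Hence both $\{\rho\ge k\}$ and its complement belong to $\Sigma_{k+2}$, and the theorem is proved.

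Baire classes refer to continuous approximations, whereas a numerical method need not be continuous. By a **method with $n$ limits** for a quantity $J(g)$ we mean a family of deterministic rules $\Gamma_{l_1\dots l_n}$ of the following kind. Each rule asks for the exact value of $g$ and for one supergradient at finitely many points, chosen in the light of the earlier answers, and then returns a number. Its computations are unrestricted. It is required that
$$\lim_{l_1\to\infty}\cdots\lim_{l_n\to\infty}\Gamma_{l_1\dots l_n}=J(g),$$
with all limits finite, for every admissible $g$ and every selection of supergradients.

**Theorem 4.** *If $x^0,\dots,x^r,x\in R^m$ are affinely independent, the least number of limits in a method that finds $g_{x^0\dots x^r}(x)$ for all concave $g$ on $R^m$ is $r+1$. If $k\ge1$ and $m\ge k(k+1)/2$, the least number of limits in a method that finds the indicator of $\rho(g,0)\ge k$, for all concave $g$ attaining their maximum over $R^m$ at $0$, is $k+1$.*

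**Proof.** By the bounds already proved, each quantity is an iterated limit, of the stated length $n$, of continuous functionals $\Phi_{l_1\dots l_n}(g)$. To evaluate such a functional within $1/l_n$, ask for the values of $g$ at the rational points in turn, until they determine it to this accuracy. The process stops, because concave functions that converge on a dense set converge locally uniformly (⁽¹²⁾, Theorem 10.8). So the stated numbers of limits suffice.

For the lower bound in the first assertion, we may suppose that the points are $0,e^1,\dots,e^{r+1}$. Let $T$ be the space of binary sequences, and let $\varphi$ be the indicator of a set from $\Sigma_{r+1}\setminus\Pi_{r+1}$. Take $Z$ from Lemma 3, with its sections regarded as subsets of $R^m$. Add to every section one fixed vector $b$, with first coordinate so large that the lexicographic minima do not change.

Let $Z_l(t)$ be the union of the sets $Z(\tau)$ over all $\tau$ that agree with $t$ in the first $l$ digits. These compact sets decrease to $Z(t)$. Put
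$$g^t(y)=\inf_{l\ge0}\Bigl(\min_{z\in Z_l(t)}z\cdot y-2^{-l}|y|+4^{-l}\Bigr).\tag{7}$$
This function is finite and concave, and $g^t(0)=0$. Letting $l\to\infty$ gives $g^t(y)\le\min_{Z(t)}z\cdot y$. On the other hand, for every $l$,
$$\lim_{s\to+0}\frac{g^t(sy)}{s}\ge\min_{Z_l(t)}z\cdot y-2^{-l}|y|,$$
since the terms with smaller indices, divided by $s$, tend to $+\infty$. Hence $\partial g^t(0)=\operatorname{conv}Z(t)$, and the quantity sought is $\varphi(t)$.

For $|y|>2^{1-l}$, the terms in (7) are nondecreasing from the index $l$ on. In this open region $g^t$ therefore depends only on the first $l$ digits of $t$. Let the supergradient supplied be $b$ at the origin, and the one of least norm elsewhere. Then every answer depends on finitely many digits of $t$, so the output of every rule is locally constant in $t$. A method with $n$ limits would thus give $\varphi$ class $n$, which forces $n\ge r+1$.

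For the second assertion, repeat the argument with $b=0$ and with the set $Y$ of Lemma 5 for some $A\in\Sigma_{k+1}\setminus\Pi_{k+1}$. This completes the proof.

In particular, no single sequence of such rules converges to $g_{0e^1}(e^2)$ for all concave functions of two variables.

Lemmas 2 and 3 also apply to lexicographic programming. *On the space of convex compact sets $K\subset R^{n+1}$, $n\ge1$, the last coordinate of $\operatorname{lex}K$ has class $n$ and no lower class.* Indeed, the face of $K$ on which the first coordinate is least is semicontinuous in $K$, so Lemma 2 gives class $n$. Conversely, take $Z\subset[0,1]\times R^n$ from Lemma 3 for the indicator of a set from $\Sigma_n\setminus\Pi_n$. The set $\operatorname{conv}\{(|t-\tau|,z):(\tau,z)\in Z\}$ depends continuously on $t$, and its lexicographic minimum is $(0,\operatorname{lex}Z(t))$. The minimizer of a finite strictly convex function over $K$ is continuous in $K$. Hence, with three or more criteria, no fixed sequence of such functions has minimizers converging to $\operatorname{lex}K$ for all $K$.

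In conclusion we point out two objects of ⁽¹⁾ whose class stays bounded. The first is the limiting cone. On the chains for which $X_{x^0\dots x^r}$ is defined, the cone dual to $X_{x^0\dots x^r}-x^0$ is
$$C=(X-x^0)^*\cap\{v^1,\dots,v^r\}^\perp,$$
and $C\cap B$ is semicontinuous. The distance from $x$ to $X_{x^0\dots x^r}$ equals $\max_{q\in C\cap B}q\cdot(x^0-x)$, so it has class 1 for every $r$.

The second is the end of the reduction. The set $N\cap(-N)$ lies in every $N_k$, and $0\in\operatorname{ri}N_\rho$. So the optimal manifold of the last problem is $x^0+(N\cap(-N))^\perp$, and by Lemma 1 it has class 2 as a function of $(f,x^0)$. Thus the final manifold has class 2 in every dimension, while the class of the number of steps leading to it grows without bound. We do not know the least dimension in which the bound of Theorem 3 is attained.

## REFERENCES

1. A. A. Kaplan, G. Sh. Rubinshtein, *On the Kuhn–Tucker theorem*, Dokl. Akad. Nauk SSSR, 1969.
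2. Yu. Nesterov, Math. Program., **104**, 669 (2005).
3. V. Roshchina, L. Tunçel, *Facially dual complete (nice) cones and lexicographic tangents*, arXiv:1704.06368.
4. J. Borwein, H. Wolkowicz, J. Math. Anal. Appl., **83**, 495 (1981).
5. J. F. Sturm, SIAM J. Optim., **10**, 1228 (2000).
6. F. Wang, H. Wolkowicz, *Singularity degree of non-facially exposed faces*, arXiv:2211.00834.
7. G. Choquet, H. Corson, V. Klee, Pacific J. Math., **17**, 33 (1966).
8. P. Holický, M. Laczkovich, Proc. Amer. Math. Soc., **132**, 3345 (2004).
9. P. Holický, T. Keleti, Proc. Amer. Math. Soc., **133**, 1851 (2005).
10. A. C. Hansen, J. Amer. Math. Soc., **24**, 81 (2011).
11. A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.
12. R. T. Rockafellar, *Convex Analysis*, Princeton Univ. Press, 1970.
13. A. F. Filippov, J. SIAM Control, **1**, 76 (1962).
14. E. Szpilrajn, Fund. Math., **31**, 207 (1938).

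\* For $r=0$, the necessity is the classical semicontinuity of the directional derivative (see ⁽¹²⁾, Theorem 24.5).
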